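# CONSTRAINED TOTAL LEAST SQUARES DOWN TO THE NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Box-constrained total least squares (BTLS) is NP-hard. We study it on the data for which it was designed: an $m\times n$ linear system that has a solution in the box, observed with independent $N(0,\sigma^2)$ errors in all entries. The true solution then has objective value about $m\sigma^2$. For every fixed $\epsilon>0$ and all large $m\ge n$, we give a randomized algorithm that finds, with probability $1-\epsilon$, a feasible point of value at most $(1+\epsilon)^2m\sigma^2$. The unperturbed matrix is arbitrary, and the running time is polynomial in $m$, $n$ and the signal-to-noise ratio. The box may be replaced by any compact convex set whose homogenization has an efficient projection and statistical dimension $O(m)$. If $m/n$ exceeds one by a constant, the output approximates the global minimum within a constant factor. The randomness of the errors is essential: for adversarial errors that obey the same spectral bounds, it is NP-hard to come within any constant factor of $m\sigma^2$.

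## 1. Introduction

This paper concerns the constrained total least squares problem

$$
(\mathrm{CTLS})\qquad \min\ f(x)=\frac{\|Ax-b\|^2}{\|x\|^2+1}\qquad \text{s.t.}\quad x\in C,
$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $C\subset\mathbb R^n$ is nonempty, compact and convex. The box $C=[l,u]$ gives problem (BTLS), introduced by Beck and Teboulle [6] and studied by Xu, Xia and Han [25]. The $\ell_1$-ball gives the total LASSO problem, proposed for future work in [25].

The objective comes from the errors-in-variables model [13, 14]. Put $d=n+1$ and $M=[A,-b]$. The model states that

$$
(\mathrm{EIV})\qquad M=\bar M+\sigma G,\qquad \bar M=[\bar A,-\bar b],\qquad \bar A\bar x=\bar b,\qquad \bar x\in C,
$$

where $G$ has independent $N(0,1)$ entries, and $\bar A,\bar x$ are fixed and unknown. The value $f(x)$ is the squared Frobenius norm of the smallest correction of $M$ that makes $x$ a solution. Hence (CTLS) is the maximum likelihood problem for (EIV). Since $f(\bar x)/\sigma^2$ has the $\chi^2_m$ distribution, we call $m\sigma^2$ the *noise level*.

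Without constraints, the problem is solved by a singular value decomposition [14]. It remains tractable under one ellipsoidal constraint [5]. Xu, Xia and Han [25] prove that (BTLS) is NP-hard and solve it in $O(3^nn^3)$ time. For centered boxes they obtain a relative $4/7$-approximation. For the centered unit box they obtain an absolute $(n+1)$-approximation, and an $(n+1)/2$-approximation under an extra assumption.

These are worst-case results. They leave open whether the instances produced by (EIV) are hard. If $A^TA\succeq f(\bar x)I$, then $f(x)\le f(\bar x)$ is a convex constraint and there is no difficulty. However, constraints are imposed mainly because $\bar A$ is ill-conditioned, and then this condition generally fails.

Several related problems have been analyzed under statistical assumptions. For sparse errors-in-variables regression, Loh and Wainwright [19] and Datta and Zou [10] bound the error of efficient estimators under restricted eigenvalue conditions. Zhu, Leus and Giannakis [27] treat sparse total least squares by coordinate descent and by branch and bound. For a leading eigenvector in a convex cone, projected power iterations are analyzed in [12, 26], under a spectral gap and an assumption on the starting point. We know of no earlier guarantee of reaching the noise level in (CTLS) for general $\bar A$.

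Our main contribution is such a guarantee (Theorem 4). Let

$$
K=\{t(x,1):\ t\ge0,\ x\in C\},\qquad \delta=\mathbb E\|\Pi(g)\|^2\le n+1,
$$

where $\Pi$ is the projection onto the closed convex cone $K$ and $g$ is standard Gaussian. The number $\delta$ is the statistical dimension of $K$ [2]. Suppose that $\delta=O(m)$, which holds for every $C$ when $m\ge n$. For fixed $\epsilon>0$ and large $m$, we compute $\hat x\in C$ such that

$$
f(\hat x)\le(1+\epsilon)^2m\sigma^2 \tag{1}
$$

with probability at least $1-\epsilon$. Nothing is assumed about the rank or conditioning of $\bar A$, or about the size of $\bar x$. The number of arithmetic operations and projections onto $K$ is polynomial in $m$, $n$ and the signal-to-noise ratio $\|\bar M\|/(\sigma\sqrt m)$. The level $m\sigma^2$ cannot be lowered for any box. When $m>n+1$, the point $\hat x$ approximates the global minimum within a ratio that tends to $(1-\sqrt{(n+1)/m})^{-2}$ as $\epsilon\to0$.

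Our second contribution explains why standard perturbation arguments cannot give (1). If the errors are only known to satisfy the spectral bounds of Gaussian noise, then reaching any constant multiple of the noise level is NP-hard. This holds for arbitrarily large constant $m/n$ (Theorem 1).

The algorithm is an inverse power iteration whose steps are convex least squares problems. The difficulty is that the iterates depend on $G$, and this dependence can cancel their progress toward $\bar x$. We solve each subproblem by a method that injects its own Gaussian noise, and use that noise to compute a correction (Lemma 2). The correction is an Onsager term, and the proof uses Gaussian conditioning as in approximate message passing [4, 8]. Onsager terms have been estimated by random probes in [20] and from data in [15]. What we need in addition is a sharp bound on the norm of the correction, valid for any number of adaptive steps. The growth of overlap from a random start is familiar from the noisy power method [16]. The inner solver combines dual averaging [21] with Gaussian smoothing [1].

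Section 2 proves the hardness result. Section 3 constructs the correction, and Section 4 presents and analyzes the algorithm. Section 5 derives the approximation ratio and other consequences. Section 6 concludes.

**Notations.** We write $v(\cdot)$ for an optimal value, $\|\cdot\|$ for the Euclidean or spectral norm, and $t_+=\max\{t,0\}$. The all-one vector is $e$. Let $\bar w=(\bar x,1)/\|(\bar x,1)\|$, so that $\bar w\in K$ and $\bar M\bar w=0$. Every nonzero $w\in K$ is a positive multiple of $(x,1)$ for some $x\in C$, and then $f(x)=\|Mw\|^2/\|w\|^2$.

We use the following standard facts about cones:

$$
\xi^Tw\le\Pi(\xi)^Tw\ \ (w\in K),\qquad \|\Pi(\xi)\|^2=\xi^T\Pi(\xi),\qquad \|\Pi(\xi)\|=\max_{w\in K,\ \|w\|\le1}\xi^Tw. \tag{2}
$$

In particular, $\|\Pi(\cdot)\|$ is convex, subadditive and 1-Lipschitz. The function $\frac12\|\Pi(\cdot)\|^2$ is convex with 1-Lipschitz gradient $\Pi$. By [11, Theorem II.13], for $t\ge0$,

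$$
\mathbb P(\|G\|>\sqrt m+\sqrt d+t)\le e^{-t^2/2},\qquad \mathbb P(s_{\min}(G)<\sqrt m-\sqrt d-t)\le e^{-t^2/2}, \tag{3}
$$

where $s_{\min}$ is the least singular value and the second bound assumes $m\ge d$.

## 2. NP-hardness

Normalize the noise level to $m\sigma^2=1$, and let $d/m\approx\theta^2$. By (3), the singular values of $\sigma G$ lie in $[1-\theta,1+\theta]$, and its projection onto the column space of $\bar M$ has norm at most $2\theta$, up to vanishing errors. We show that these properties alone do not help. The reduction follows the known use of two-prover games for quadratic programming [7]; see also [9] for the inapproximability of norm maximization over polytopes.

**Theorem 1.** *Fix $\Gamma>1$ and a rational $\theta\in(0,1/3]$. Consider (BTLS) with $l=0$, $u=e$, $m=\lceil d/\theta^2\rceil$ and $\|M\|$ bounded by a polynomial in $n$. It is NP-hard to distinguish the following cases.*

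*(a) $M=\bar M+E$, where $\bar M(\bar x,1)=0$ for a feasible $\bar x$, all singular values of $E$ lie in $[1,1+\theta]$, and the projection of $E$ onto the column space of $\bar M$ has norm at most $\theta$. In particular, $v(\mathrm{BTLS})<2$.*

*(b) $v(\mathrm{BTLS})\ge\Gamma$.*

**Proof.** Let $s=\theta^2/(3\Gamma)$. A label cover instance is a bipartite graph with $\ell$ edges, each edge $a=(i,j)$ carrying a map $\varphi_a:\Sigma\to\Sigma$. A labeling satisfies $a$ if $\varphi_a$ sends the label of $i$ to that of $j$. For a suitable fixed alphabet $\Sigma$, it is NP-hard to decide whether some labeling satisfies all edges or none satisfies more than $s\ell$ [3, 24]. Taking disjoint copies, we may assume $\ell\ge1/s$.

Use one block $x_a\in[0,1]^\Sigma$ for each edge, so $n=\ell|\Sigma|$. Write $\varphi_ax_a$ for the push-forward of $x_a$. For each vertex $i$, fix an incident edge $a(i)$. Let $Bx=b_0$ be the system

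$$
e^Tx_a=1,\qquad x_a=x_{a(i)},\qquad \varphi_ax_a=\varphi_{a(j)}x_{a(j)}\qquad\text{for all }a=(i,j).
$$

A labeling that satisfies all edges gives a binary solution $\bar x$ with $\|\bar x\|^2=\ell$.

Suppose instead that no labeling satisfies more than $s\ell$ edges. Let $x$ be feasible with $\|Bx-b_0\|\le\tau:=s/(9|\Sigma|)$. For a left vertex $i$, put $\mu_i=x_{a(i)}/e^Tx_{a(i)}$. For a right vertex $j$ with $a(j)=(i',j)$, put $\mu_j=\varphi_{a(j)}\mu_{i'}$. Every edge $a=(i,j)$ then satisfies

$$
\|x_a-\mu_i\|_1\le(|\Sigma|+1)\tau,\qquad \|\varphi_a\mu_i-\mu_j\|_1\le(3|\Sigma|+2)\tau.
$$

Since $\|\mu_i\|\le\|\varphi_a\mu_i\|$, we get $\|x_a\|^2\le(\varphi_a\mu_i)^T\mu_j+s$. The inner product is the probability that independent labels drawn from the $\mu$'s satisfy $a$. Therefore $\|x\|^2\le2s\ell$.

Let $\lambda=\lceil\sqrt{\Gamma d}/\tau\rceil$. Let $M_0$ consist of $\lambda[B,-b_0]$ and $\ell$ copies of the row $(0,\dots,0,\theta)$. Stack $M_0$ and $I_d$, which have at most $5d$ rows together, and add zero rows to obtain $M$. Then

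$$
f(x)=1+\frac{\lambda^2\|Bx-b_0\|^2+\theta^2\ell}{1+\|x\|^2}.
$$

In the unsatisfiable case, either $\|Bx-b_0\|>\tau$ and $f(x)\ge\lambda^2\tau^2/d\ge\Gamma$, or $f(x)\ge\theta^2\ell/(1+2s\ell)\ge\Gamma$. This is (b).

In the satisfiable case, $\|M_0\bar w\|\le\theta$. Let $\bar M$ have top block $M_0(I-\bar w\bar w^T)$ and zeros elsewhere. Then $E=M-\bar M$ has top block $M_0\bar w\bar w^T$, and $E^TE=I+\|M_0\bar w\|^2\bar w\bar w^T$. This gives (a). ∎

## 3. Noisy matrix-vector products

This section describes how an adaptive computation can become correlated with $G\bar w$, for a fixed direction $\bar w$ that it does not know.

A *query procedure* has a random seed independent of $G$ and makes a fixed number $S$ of queries. At step $s$, it chooses $p_s\in\mathbb R^d$ and $q_s\in\mathbb R^m$ as measurable functions of the seed and the earlier answers. It receives

$$
\phi_s=Gp_s+\eta_s,\qquad \psi_s=G^Tq_s+\zeta_s,
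$$

where $\eta_s,\zeta_s$ are fresh independent standard Gaussian vectors. At the end, it chooses $r\in\mathbb R^m$ as a function of the seed and all the answers. With one more fresh standard Gaussian $\zeta\in\mathbb R^d$, define

$$
z=\sum_{s=1}^S\big(\eta_s^Tr-p_s^T\zeta\big)\,p_s. \tag{4}
$$

Observe that $\eta_s^Tr-p_s^T\zeta=\phi_s^Tr-p_s^T(G^Tr+\zeta)$. Thus $z$ is determined by the earlier answers and the answer to one more query $(p,q)=(0,r)$. A query procedure may therefore use $z$ in its later steps.

The next lemma shows that $z$ reproduces the component of $G^Tr$ along any fixed direction, while its norm is essentially at most $\sqrt m\,\|r\|$. The errors do not depend on $m$, $d$ or $S$.

**Lemma 2.** *Let $\bar w$ be a fixed unit vector and $\Theta\ge1$. Let $\mathcal B$ be the event that $\sum_s(\|p_s\|^2+\|q_s\|^2)\le\Theta$ and $\|r\|\le1$. Then*

$$
\mathbb E\big[1_{\mathcal B}\,|\bar w^T(G^Tr-z)|\big]\le4\Theta, \tag{5}
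$$

$$
\mathbb E\big[1_{\mathcal B}\,(\|z\|-\sqrt m\,\|r\|)_+\big]\le5\Theta. \tag{6}
$$

**Proof.** Replace all queries by zero from the first step at which the running sum would exceed $\Theta$, and replace $r$ by zero outside $\mathcal B$. The result is a query procedure that agrees with the given one on $\mathcal B$. So we may assume that $\mathcal B$ always holds. Put

$$
P=\sum_sp_sp_s^T,\quad Q=\sum_sq_sq_s^T,\quad X=\sum_s\eta_sp_s^T,\quad Y=\sum_sq_s\zeta_s^T.
$$

Then $z=X^Tr-P\zeta$ and $\mathbb E\|P\zeta\|\le\Theta$.

*The conditional law of $G$.* Let $\mathcal F$ be generated by the seed and the $S$ answers. Given $\mathcal F$, the density of $G$ is proportional to

$$
\exp\Big(-\tfrac12\|G\|_F^2-\tfrac12\sum_s\|\phi_s-Gp_s\|^2-\tfrac12\sum_s\|\psi_s-G^Tq_s\|^2\Big).
$$

This is a Gaussian density with precision operator $\mathcal L(V)=V+VP+QV$. The negative gradient of its logarithm is $G-X-Y$. Writing $\Delta=G-\mathbb E[G|\mathcal F]$, we obtain

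$$
G-X-Y=\mathcal L(\Delta).
$$

So $G-X-Y$ is conditionally centered Gaussian with covariance operator $\mathcal L$.

*Proof of (5).* The variable $r^T(G-X-Y)\bar w$ is conditionally centered with variance

$$
\|r\|^2(1+\bar w^TP\bar w)+r^TQr\le1+2\Theta.
$$

Each pair $(\eta_s,\zeta_s)$ is independent of the seed, $G$ and the earlier pairs, and these determine $(p_s,q_s)$. Hence $Y\bar w=\sum_s(\zeta_s^T\bar w)q_s$ is a sum of martingale differences, and $\mathbb E\|Y\bar w\|^2\le\Theta$. Thus $\mathbb E|r^T(G-X)\bar w|\le3\sqrt\Theta$. Adding the contribution of $P\zeta$ gives (5).

*Proof of (6).* Let $X_s$ be the partial sums of $X$. They form a martingale with $\mathbb E\|X\|_F^2\le m\Theta$. The matrix $X^TX-mP$ is the sum of the martingale differences

$$
X_{s-1}^T\eta_sp_s^T+p_s\eta_s^TX_{s-1}+(\|\eta_s\|^2-m)p_sp_s^T.
$$

The parts that are odd and even in $\eta_s$ are orthogonal. So the conditional mean of the squared Frobenius norm of this difference is at most $4\|X_{s-1}\|_F^2\|p_s\|^2+2m\|p_s\|^4$. By Doob's inequality,

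$$
\mathbb E\|X^TX-mP\|_F^2\le4\Theta\,\mathbb E\max_s\|X_s\|_F^2+2m\Theta^2\le18m\Theta^2.
$$

Consequently, $\Xi=\mathbb E[\|X^TX-mP\|_F\,|\,\mathcal F]$ satisfies $\mathbb E\,\Xi\le5\sqrt m\,\Theta$.

Let $\hat X=\mathbb E[X|\mathcal F]$. Since $X=\sum_s\phi_sp_s^T-GP$, we have $X=\hat X-\Delta P$. Therefore

$$
\hat X^T\hat X+P\,\mathbb E[\Delta^T\Delta|\mathcal F]\,P=\mathbb E[X^TX|\mathcal F]\preceq mP+\Xi I. \tag{7}
$$

Let $\lambda_j$ and $\mu_i$ be the eigenvalues of $P$ and $Q$. In the corresponding eigenbases, the entries of $\Delta$ are conditionally independent and centered, with variances $1/(1+\lambda_j+\mu_i)$. So the second term on the left of (7) is diagonal, with entries

$$
\lambda_j^2\sum_{i=1}^m\frac1{1+\lambda_j+\mu_i}\ \ge\ \frac{m\lambda_j^2}{1+\lambda_j}-\frac{\lambda_j^2\operatorname{Tr}Q}{(1+\lambda_j)^2}\ \ge\ \frac{m\lambda_j^2}{1+\lambda_j}-\Theta.
$$

It follows that

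$$
\hat X^T\hat X\preceq mP(I+P)^{-1}+(\Theta+\Xi)I\preceq(m+\Theta+\Xi)I.
$$

Hence $\|\hat X\|\le\sqrt m+(\Theta+\Xi)/(2\sqrt m)$ and $\mathbb E(\|\hat X\|-\sqrt m)_+\le3\Theta$. Moreover,

$$
\mathbb E[\|P\Delta^Tr\|^2|\mathcal F]\le\sum_j\frac{\lambda_j^2}{1+\lambda_j}\le\Theta.
$$

Since $z=\hat X^Tr-P\Delta^Tr-P\zeta$, inequality (6) follows. ∎

## 4. Polynomial solvable case

In this section we assume (EIV) and put $N=M/(\sigma\sqrt m)$. The algorithm is given $\sigma$, an accuracy $\epsilon\in(0,1)$, and numbers $\gamma\ge1$ and $\kappa$ such that

$$
\delta\le\gamma m,\qquad \kappa\ge\frac{\|\bar M\|}{\sigma\sqrt m}+\sqrt{\frac dm}+2. \tag{8}
$$

By (3), $\|N\|\le\kappa$ except with probability $e^{-m/2}$. Our goal is to find $w\in K$ with $\|Nw\|<(1+\epsilon)\|w\|$.

For a unit vector $y$, consider the convex problem

$$
(\mathrm{LS}_y)\qquad \min_{w\in K}\ \tfrac12\|Nw\|^2+\tfrac12\|w\|^2-y^Tw.
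$$

Let $w^*$ be its solution and $r^*=Nw^*$. The optimality conditions give

$$
(N^Tr^*+w^*-y)^T(w-w^*)\ge0\ \ (w\in K),\qquad \|r^*\|^2+\|w^*\|^2=y^Tw^*\le\|w^*\|. \tag{9}
$$

In particular, $\|w^*\|\le1$ and $\|r^*\|\le1/2$.

Here is the idea. By (9), the vector $N^Tr^*+w^*$ has at least as large an inner product with $\bar w$ as $y$ has. Lemma 2 lets us replace $N^Tr^*$ by a vector of norm about $\|r^*\|\le1/2$ without changing this inner product. If $w^*$ misses our goal, then $\|w^*\|\le1/(2+2\epsilon)$, so the new vector is shorter than $y$. Normalizing it increases the overlap with $\bar w$ by a fixed factor, and this cannot go on for long.

To apply Lemma 2, we must solve $(\mathrm{LS}_y)$ by a query procedure. A *round* with parameters $y$ and $\alpha\in(0,1/4]$ sets

$$
\nu=\frac{\alpha}{\sqrt{\gamma m}},\qquad J=\Big\lceil\frac{20\kappa^2}{\alpha^2}\Big\rceil,\qquad h=\frac1{\alpha J},\qquad \xi_0=0,\qquad r_0=0.
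$$

For $t=0,\dots,J-1$, it draws fresh standard Gaussian vectors $g_t,\eta_t,\zeta_t$ and computes

$$
\begin{aligned}
w_t&=\Pi(\xi_t+\nu g_t),\\
r_{t+1}&=r_t+h(Nw_t-r_t)+\nu\sqrt h\,\eta_t,\\
\xi_{t+1}&=\xi_t+h(y-N^Tr_t-w_t)-\nu\sqrt h\,\zeta_t.
\end{aligned}\tag{10}
$$

It returns $\xi_J$ and the averages $\tilde w=\frac1J\sum_{t<J}w_t\in K$ and $\tilde r=\frac1J\sum_{t<J}r_t$. Define

$$
p_t=\frac{\sqrt h}{\nu\sqrt m}\,w_t,\qquad q_t=\frac{\sqrt h}{\nu\sqrt m}\,r_t.
$$

For fixed $\bar M$, the iteration (10) depends on $G,\eta_t,\zeta_t$ only through $Gp_t+\eta_t$ and $G^Tq_t+\zeta_t$. It is therefore a query procedure, with the $g_t$ as part of the seed.

**Lemma 3.** *Let $N$ be a fixed matrix with $\|N\|\le\kappa$, and let $\|y\|=1$. Put*

$$
\mathcal E=(\|\tilde r\|-\tfrac12)_++\|N\tilde w-\tilde r\|+\alpha\|\Pi(\xi_J)\|.
$$

*Then $\mathbb E\,\mathcal E\le7\sqrt\alpha$ and $\mathbb E\sum_{t<J}(\|p_t\|^2+\|q_t\|^2)\le13\gamma/\alpha^3$.*

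**Proof.** Define

$$
\rho(\xi)=\big(\mathbb E\|\Pi(\xi+\nu g)\|^2\big)^{1/2},\qquad \hat w(\xi)=\mathbb E\,\Pi(\xi+\nu g)\in K.
$$

The function $\rho$ is 1-Lipschitz, and $\frac12\rho^2$ has the 1-Lipschitz gradient $\hat w$. By Jensen's inequality, $\rho(\xi)\ge\|\Pi(\xi)\|$. Note also that $\nu\sqrt\delta\le\alpha$.

We need two further properties of $\rho$. First, (2) and the Cauchy–Schwarz inequality give

$$
\rho(\xi)^2=\xi^T\hat w(\xi)+\nu\,\mathbb E\,g^T\Pi(\xi+\nu g)\le\|\Pi(\xi)\|\,\|\hat w(\xi)\|+\nu\sqrt\delta\,\rho(\xi).
$$

Hence

$$
\rho(\xi)\le\|\hat w(\xi)\|+\alpha. \tag{11}
$$

Second, subadditivity of $\|\Pi(\cdot)\|$, Minkowski's inequality and $\sqrt{1+h}-1\le h/2$ give

$$
\mathbb E\,\rho(\xi-\nu\sqrt h\,\zeta)^2=\mathbb E\|\Pi(\xi+\nu\sqrt{1+h}\,g)\|^2\le\big(\rho(\xi)+h\alpha/2\big)^2. \tag{12}
$$

Write $\hat w_t=\hat w(\xi_t)$, and let $\mathbb E_t$ denote expectation given $(\xi_t,r_t)$ and the past. Put

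$$
V_t=\tfrac12\rho(\xi_t)^2-\xi_t^Tw^*+\tfrac12\|w^*\|^2+\tfrac12\|r_t-r^*\|^2,\qquad D_t=\|\hat w_t-w^*\|^2+\|r_t-r^*\|^2.
$$

By (2) and (9),

$$
V_t\ge\tfrac12\|\Pi(\xi_t)-w^*\|^2+\tfrac12\|r_t-r^*\|^2,\qquad V_0\le1. \tag{13}
$$

Let $F_t=y-N^Tr_t-w_t$ and $H_t=Nw_t-r_t$. Apply (12) at $\xi_t+hF_t$, and use the Lipschitz properties of $\rho$ and $\hat w$. This yields

$$
\begin{aligned}
\mathbb E_tV_{t+1}-V_t\le{}&h\big[(\hat w_t-w^*)^T\mathbb E_tF_t+(r_t-r^*)^T\mathbb E_tH_t\big]\\
&+\tfrac h2\big[\alpha\rho(\xi_t)+\nu^2m\big]+\tfrac{h^2}2\,\mathbb E_t\big[(\|F_t\|+\alpha/2)^2+\|H_t\|^2\big].
\end{aligned}
$$

We bound the three terms in turn.

- In the first bracket, the terms containing $N(\hat w_t-w^*)$ cancel. The bracket equals $(\hat w_t-w^*)^T(y-N^Tr^*-w^*)-D_t$, which is at most $-D_t$ by (9).
- By (11), $\rho(\xi_t)\le2+\sqrt{D_t}$. Also $\nu^2m\le\alpha$. So the second term is at most $h\alpha(2+D_t)$.
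- We have $\mathbb E_t\|w_t\|^2=\rho(\xi_t)^2$ and $\|r_t\|\le\frac12+\sqrt{D_t}$. Thus $\|F_t\|+\alpha/2$ and $\|H_t\|$ each have conditional $L^2$ norm at most $\kappa(4+2\sqrt{D_t})$. The third term is at most $20h^2\kappa^2(1+D_t)\le h\alpha(1+D_t)$.

As $\alpha\le1/4$, we obtain $\mathbb E_tV_{t+1}\le V_t-\frac h2D_t+3h\alpha$. Summing over $t$ and using $hJ=1/\alpha$ gives

$$
\mathbb E\,V_J\le4,\qquad \frac1J\sum_{t<J}\mathbb E\,D_t\le8\alpha. \tag{14}
$$

From (13) and (14), we get $\mathbb E\|\tilde r-r^*\|\le\sqrt{8\alpha}$, $\mathbb E\|\Pi(\xi_J)\|\le1+\sqrt8$ and $\mathbb E\|r_J\|\le\frac12+\sqrt8$. Summing the second line of (10) gives

$$
N\tilde w-\tilde r=\alpha\Big(r_J-\nu\sqrt h\sum_t\eta_t\Big).
$$

The noise term in parentheses has expected norm at most $\sqrt\alpha\le1/2$. Therefore $\mathbb E\,\mathcal E\le\sqrt{8\alpha}+8\alpha\le7\sqrt\alpha$.

Finally,

$$
\mathbb E\sum_{t<J}(\|p_t\|^2+\|q_t\|^2)=\frac{\gamma}{\alpha^3J}\sum_{t<J}\mathbb E(\|w_t\|^2+\|r_t\|^2)\le\frac\gamma{\alpha^3J}\sum_{t<J}\mathbb E\big(\tfrac{17}2+2D_t\big)\le\frac{13\gamma}{\alpha^3}.\quad∎
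$$

We can now state the algorithm. Set

$$
\pi_k=\frac{\epsilon}{20k^2},\qquad \alpha_k=\Big(\frac{\epsilon\pi_k}{224}\Big)^2,\qquad k^*=\Big\lceil\frac{4\ln m}{\epsilon}\Big\rceil.
$$

**Algorithm (one run from a unit vector $y_1$).** For $k=1,\dots,k^*$:

1. Perform a round with parameters $y_k,\alpha_k$, obtaining $\tilde w,\tilde r,\xi_J$.
2. Form $z$ by (4) with $r=\tilde r$ and a fresh $\zeta$. The sum extends over all steps of rounds $1,\dots,k$.
3. Put $y'=z/\sqrt m+\tilde w+\alpha_k\Pi(\xi_J)$ and $y_{k+1}=y'/\|y'\|$. If $y'=0$, put $y_{k+1}=y_k$.

Each nonzero $\tilde w$ is a multiple of $(x,1)$ with $x\in C$. Return the best such $x$, or any feasible point if there is none.

We work in the real-number model. A *basic step* is a product with $M$ or $M^T$, a projection onto $K$, or $O(m+n)$ arithmetic operations and Gaussian samples.

**Theorem 4.** *There is an absolute constant $c$ for which the following holds. Assume (EIV) and (8), put $\Lambda=(2\gamma/\epsilon)^c$, and let $m\ge\Lambda^2$. One run takes $O(\kappa^2(\epsilon^{-1}\ln m)^c)$ basic steps. The probabilities below are over $G$ and the randomness of the algorithm.*

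*(i) If $y_1$ is a fixed unit vector with $y_1^T\bar w\ge\Lambda/\sqrt m$, one run returns $\hat x\in C$ satisfying (1) with probability at least $1-\epsilon/2$.*

*(ii) Without any such assumption, perform $\lceil e^\Lambda\rceil$ runs from independent starting vectors $\Pi(g)/\|\Pi(g)\|$, discarding draws with $\Pi(g)=0$. The best output satisfies (1) with probability at least $1-\epsilon$.*

**Proof.** Round $k$ has $O(\kappa^2k^8\epsilon^{-8})$ iterations, which gives the bound on the running time. Put $\beta=1-\epsilon/8$ and

$$
\Theta_k=\sum_{j\le k}\Big(\frac{13\gamma}{\alpha_j^3\pi_j}+1\Big),\qquad L_k=\frac{5\Theta_k}{\pi_k},\qquad L=1+\sum_{k\ge1}\beta^{k-1}L_k.
$$

Then $L_k=O(\gamma k^{17}\epsilon^{-14})$ and $L=O(\gamma\epsilon^{-32})$. For $c$ large enough, the hypothesis $m\ge\Lambda^2$ therefore ensures that

$$
L_{k^*}\le\frac{\epsilon\sqrt m}{16},\qquad e^{-m/2}\le\frac\epsilon6,\qquad 14\gamma L^2+\ln\frac2\epsilon\le\Lambda\le\sqrt m. \tag{15}
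$$

We prove (i) under the weaker assumption $y_1^T\bar w\ge L/\sqrt m$.

*The good event.* Count Step 2 as the additional query $(0,\tilde r)$. Then the whole run is a query procedure. The exact values of $f$ are used only to select the output, and they do not affect the iterates.

Suppose that $\|N\|\le\kappa$. Apply Lemma 3 conditionally on $G$ and the earlier rounds. By Markov's inequality, each of the bounds

$$
\mathcal E\le\frac{\epsilon}{32},\qquad \sum_t(\|p_t\|^2+\|q_t\|^2)\le\frac{13\gamma}{\alpha_k^3\pi_k} \tag{16}
$$

fails in round $k$ with probability at most $\pi_k$. The first bound implies $\|\tilde r\|\le1$. So if (16) holds in rounds $1,\dots,k$, the event $\mathcal B$ of Lemma 2 holds at the end of round $k$ with $\Theta=\Theta_k$. Call this event $\mathcal B_k$.

For round $k$, define

$$
Z_k=|\bar w^T(G^T\tilde r-z)|+\Big|\alpha_k\nu\sqrt{hm}\sum_t\bar w^T\zeta_t\Big|,\qquad Z_k'=(\|z\|-\sqrt m\,\|\tilde r\|)_+.
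$$

The second term of $Z_k$ is the absolute value of a centered Gaussian with variance $\alpha_k^3/\gamma\le1$. Lemma 2, applied without conditioning on $G$, shows that $1_{\mathcal B_k}Z_k$ and $1_{\mathcal B_k}Z_k'$ both have mean at most $5\Theta_k$. Each exceeds $L_k$ with probability at most $\pi_k$.

Thus, outside an event of probability at most $e^{-m/2}+4\sum_k\pi_k\le\epsilon/2$, every round satisfies (16) and $Z_k,Z_k'\le L_k$. We work on this good event. Suppose for a contradiction that

$$
\|N\tilde w\|\ge(1+\epsilon)\|\tilde w\|\quad\text{in every round.} \tag{17}
$$

*The overlap is almost preserved.* Summing the third line of (10) gives

$$
\alpha_k\xi_J=y_k-N^T\tilde r-\tilde w-\alpha_k\nu\sqrt h\sum_t\zeta_t.
$$

By (2), $\bar w^T\xi_J\le\bar w^T\Pi(\xi_J)$. Since $\bar M\bar w=0$, we also have $\bar w^TN^T\tilde r=\bar w^TG^T\tilde r/\sqrt m$. Hence

$$
\bar w^Ty'\ge\bar w^Ty_k-\frac{Z_k}{\sqrt m}\ge\bar w^Ty_k-\frac{L_k}{\sqrt m}. \tag{18}
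$$

*The norm decreases.* By (17), $\|\tilde w\|\le(\|\tilde r\|+\|N\tilde w-\tilde r\|)/(1+\epsilon)$. Using (15) and (16),

$$
\|y'\|\le\frac12+\frac1{2(1+\epsilon)}+2\mathcal E+\frac{Z_k'}{\sqrt m}\le1-\frac\epsilon4+\frac\epsilon{16}+\frac\epsilon{16}=\beta. \tag{19}
$$

Induction with (18) and (19) shows that $\bar w^Ty'>0$ in every round and that

$$
\beta^k\,\bar w^Ty_{k+1}\ge\frac1{\sqrt m}\Big(L-\sum_{j\le k}\beta^{j-1}L_j\Big)\ge\frac1{\sqrt m}.
$$

This is impossible for $k=k^*$, because $\beta^{k^*}<m^{-1/2}$ and both vectors have unit length. So (17) fails in some round. That round has $\tilde w\ne0$ and yields a point satisfying (1). This proves (i).

*Random starts.* Write $g=g_\perp+t\bar w$ with $g_\perp$ orthogonal to $\bar w$. By Jensen's inequality, $\mathbb E\|\Pi(g_\perp)\|^2\le\delta$. So $\|\Pi(g_\perp)\|\le2\sqrt{\gamma m}$ with probability at least $3/4$. Suppose that this holds and that $t\ge4\sqrt\gamma\,L$. By (2), subadditivity and (15),

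$$
\frac{\bar w^T\Pi(g)}{\|\Pi(g)\|}\ge\frac{t}{2\sqrt{\gamma m}+t}\ge\frac{4L}{2\sqrt m+4L}\ge\frac L{\sqrt m}.
$$

As $t$ is standard Gaussian and independent of $g_\perp$, such a start occurs with probability at least $e^{-14\gamma L^2}$. By (15), at least one of the $\lceil e^\Lambda\rceil$ starts is of this kind, except with probability $\epsilon/2$. The starts are independent of $G$ and of the noise used within the runs. Conditioning on them and applying the argument for (i) to the first such start proves (ii). ∎

**Remark 1.** For a box, $\Pi$ is computed by sorting. For a fixed last coordinate $t$, one clips the other coordinates to $[tl,tu]$. It remains to minimize a convex piecewise quadratic function of $t$ with at most $2n$ breakpoints. If $m\ge n$, one may take $\gamma=2$. So, for fixed $\epsilon$, (BTLS) is solved to the noise level in time polynomial in $m$, $n$ and $\kappa$. If also $1+\|\bar x\|^2\le m/\Lambda^2$, part (i) applies with $y_1=(0,\dots,0,1)$, and the time is polynomial in $1/\epsilon$ as well.

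**Remark 2.** The level $m\sigma^2$ cannot be lowered, for any box and any ratio $m/n$. Take $\bar x=l$, and let $\bar A$ have first row $te^T$ and all other rows zero. As $t\to\infty$, the minimizers of (BTLS) converge to $l$. The last $m-1$ rows then contribute $\sigma^2\chi^2_{m-1}$ to the optimal value in the limit.

## 5. Approximation

We now compare the output with the global minimum. Throughout, $\hat x$ is the point from Theorem 4(ii), and the hypotheses of that theorem are in force.

**Corollary 1.** *Let $\theta=\sqrt{(n+1)/m}<1-\epsilon$, so that one may take $\gamma=1$. With probability at least $1-\epsilon-e^{-\epsilon^2m/2}$,*

$$
v(\mathrm{CTLS})\le f(\hat x)\le\Big(\frac{1+\epsilon}{1-\theta-\epsilon}\Big)^2v(\mathrm{CTLS}).
$$

**Proof.** Clearly $v(\mathrm{CTLS})\ge s_{\min}(M)^2$. We claim that $s_{\min}(\bar M/\sigma+G)$ stochastically dominates $s_{\min}(G)$. The argument is that of Perlman and Olkin [23].

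The ordered singular values $s_1>\dots>s_d>0$ of $G$ have density proportional to

$$
\prod_is_i^{m-d}e^{-s_i^2/2}\prod_{i<j}(s_i^2-s_j^2),
$$

which is log-supermodular. Adding $\bar M/\sigma$ multiplies this density by a constant times

$$
\mathbb E\exp\operatorname{Tr}\big(\bar M^TU\operatorname{Diag}(s)V^T/\sigma\big),
$$

where $U$ and $V$ are independent and uniformly distributed matrices with orthonormal columns. This factor is even and convex in each $s_i$, so it is nondecreasing for $s_i\ge0$. Nondecreasing functions are nonnegatively correlated under a log-supermodular density, by the FKG inequality [17]. This proves the claim.

By (3), $v(\mathrm{CTLS})\ge(1-\theta-\epsilon)^2m\sigma^2$ except with probability $e^{-\epsilon^2m/2}$. Combining this with (1) completes the proof. ∎

For example, $m\ge9(n+1)$ gives the ratio $9/4+O(\epsilon)$ for every box. By Theorem 1, no constant ratio is possible in the worst case at $m=9(n+1)$, unless P = NP.

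Next we turn to the total LASSO problem, where $n$ may be much larger than $m$.

**Corollary 2.** *Let $C=\{x:\|x\|_1\le R\}$, and assume (EIV). For fixed $\epsilon$, and for all sufficiently large $m$ with $m\ge R^2\ln(2n)$, a feasible point satisfying (1) is found with probability at least $1-\epsilon$. The time is polynomial in $m$, $n$ and $\|\bar M\|/\sigma$.*

**Proof.** By (2), $\|\Pi(g)\|\le|g_d|+R\max_{i\le n}|g_i|$. Hence $\delta=O(1+R^2\ln(2n))$, and $\gamma$ is an absolute constant. The cone $K$ is the epigraph of $\|\cdot\|_1/R$, and the projection onto it is computed by sorting. Now apply Theorem 4(ii). ∎

**Remark 3.** Theorem 4 also gives a test of the hypothesis that $\bar Ax=\bar b$ has a solution in $C$. The likelihood ratio statistic is $v(\mathrm{CTLS})/\sigma^2$, which is NP-hard to compute in general. Reject instead when $f(\hat x)/\sigma^2>(1+\epsilon)^2m$. This test has level at most $\epsilon$ over all null instances satisfying (8). Since $f(\hat x)\ge v(\mathrm{CTLS})$, it rejects whenever the likelihood ratio test with the same critical value does.

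## 6. Conclusion

Under the Gaussian errors-in-variables model, constrained total least squares can be solved down to the noise level, for an arbitrary true matrix and any compact convex constraint with $\delta=O(m)$. For fixed accuracy and large $m$, the number of operations and projections is polynomial in the dimensions and the signal-to-noise ratio. When $m/n$ exceeds one by a constant, this gives a constant-factor approximation of the global minimum. For adversarial errors with the same spectral bounds, both tasks are NP-hard.

The result is theoretical: the constants and exponents are very large, and we have not optimized them. We do not know whether the dependence on $\kappa$ can be made logarithmic, or whether the approximation ratio can be kept bounded as $m/n\to1$. Another natural question is whether the theorem extends to independent non-Gaussian errors, as some message passing results do [18, 22].
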